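# Optimal Pseudo-Domains for Aggregated Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In aggregated domain generalization, a learner receives $n$ points from each of $N$ domains, without domain labels, and replaces the unknown domain embeddings by $K$ pseudo-domain embeddings. Thomas, Mahajan, Pentland and Dubey stated a generalization bound in which this replacement costs $K^{-1/d_\star}$, where $d_\star$ is an effective dimension. We determine the optimal cost. For Lipschitz losses it is $K^{-1/d_\star}/\sqrt{\min(d_\star,\log K)}$, which tends to zero even without a dimension assumption. For smooth losses and kernels, such as the logistic loss and the Gaussian kernel, and covering dimension $d_\star>2$, it is
$$K^{-\frac{4}{3d_\star-2}}(\log K)^{-\frac{d_\star-2}{3d_\star-2}}.$$
Both rates are attained by explicit randomized algorithms. They hold for every $n\ge1$, are free of the ambient dimension, and have matching lower bounds, including the logarithms. Exact $K$-means attains neither rate. We also show that the earlier bound omits a bias term that is unavoidable in the worst case.

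## 1. Introduction

A domain-adaptive classifier takes as input both a point and an embedding of the domain it came from [2, 3]. If the training data have been pooled and the domain labels erased, these embeddings cannot be computed. The AdaClust method of Thomas et al. [1] clusters the features into $K$ *pseudo-domains* and uses the centroids instead. Their main theorem bounds the uniform gap between the resulting training error and the risk with true embeddings by
$$O\left(K^{-1/d_\star}+\sqrt{\frac{\log(KN/\delta)}{n}}+\sqrt{\frac{\log(nKN/\delta)}{N}}\right).\tag{1}$$
They assume that the features are $d_\star$-expressive and that optimal sample centroids converge at rate $(nN)^{-1/2}$. They name the relaxation of expressivity as an open direction.

The first term of (1) decays slowly: accuracy $\varepsilon$ requires $\varepsilon^{-d_\star}$ pseudo-domains. We ask how well any method can do with $K$ of them. The difficulty with nearest centroids is that their rounding errors can line up with a function in the hypothesis class. Random codebooks spread these errors over many directions and, for smooth losses, cancel much of their first-order effect. Our contributions are as follows.

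- For Lipschitz losses, we improve the first term by a factor $\sqrt{\min(d_\star,\log K)}$. With no expressivity assumption, the term is $1/\sqrt{\log K}$.
- For smooth losses and kernels, we improve the exponent from $1/d_\star$ to $4/(3d_\star-2)$ under a covering assumption. Thus $O(\varepsilon^{-(3d_\star-2)/4})$ pseudo-domains suffice.
- We remove the term in $n$, the logarithms of $n,K,N$ in the sampling term, and the assumption on centroid convergence.
- We show that (1) is false as stated and needs an additional *aggregation bias*. We prove a matching lower bound for every term of our corrected bounds.

## 2. Related Work

**Domain Generalization.** Blanchard et al. [2] developed the kernel framework used here, and Dubey et al. [3] applied it to learned embeddings. Both use domain labels. Our treatment of sampling error follows the Rademacher argument of [2]. Latent domains are also found by clustering in [4, 5], and Dwork et al. [6] characterize the number of training domains needed in a different model. We know of no later improvement of (1).

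**Microaggregation.** Boedihardjo, Strohmer and Vershynin [7] asked how much covariance is lost when a distribution on the unit ball is replaced by $K$ cell averages. Jain, Sah and Sawhney [8] proved the optimal bound $1/\sqrt{\log K}$ using principal components and randomized rounding. This is the closest precedent for our case $d_\star=\infty$, and we borrow the principal-component step from these papers. Their results concern moments. We control nonlinear losses that couple the embedding to the input and label, and we obtain the dependence on $d_\star$.

**Unbiased Quantization.** Pagès and Wilbertz [9] use unbiased random rounding to obtain second-order error for smooth functions, of order $K^{-2/d}$ in fixed ambient dimension $d$. Our lower bound shows that $d$ cannot be replaced by $d_\star>2$ in our problem. Our constructions also use Gaussian random codebooks [10], the random signs of CountSketch [11], random selection of one term of a telescoping sum [12], and the division of clusters into rings [13].

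## 3. Approach

Domains $D_1,\dots,D_N$ are drawn independently from a distribution $\mathfrak P$. Each domain is a distribution on $\mathcal X\times[-1,1]$, from which $n$ independent points are drawn. The learner sees the $M=nN$ pairs $(x_j,y_j)$ in uniformly random order. A fixed feature map $\phi$ takes values in the unit ball of $\mathbb R^d$. Write
$$z_j=\phi(x_j),\qquad \Psi_D=\mathbb E_{x\sim D}\,\phi(x).$$
A *$K$-assignment* is a list $\hat\psi=(\hat\psi_1,\dots,\hat\psi_M)$ in $\mathbb R^d$ with at most $K$ distinct values, called codewords. AdaClust takes $\hat\psi_j$ to be the centroid nearest to $z_j$. Our assignments are built in two steps.

(A) **Form Blocks.** We divide the sample into fewer than $K$ blocks, each containing a small fraction of the points, with small average radius.

(B) **Round Within Blocks.** Each block independently receives a random codebook. For Lipschitz losses, we split the block along random directions among its leading kernel principal components, and represent each part by a random member. For smooth losses, we write each feature as a sum of increments over finer and finer nets, and output a random estimate of one increment, reweighted by its selection probability.

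Appendix A specifies both constructions. They use neither class labels nor domain labels, and run in polynomial time in real arithmetic.

## 4. Theoretical Guarantees

**Background.** As in [1, 2], let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space of a product kernel $k_Xk_P$. If $\chi$ and $\Phi$ are feature maps of the two kernels into separable Hilbert spaces, then $\mathcal F$ consists of the functions
$$f(x,\psi)=\langle\chi(x),A\Phi(\psi)\rangle,\qquad \|A\|_{\rm HS}\le1.$$
We assume that $\|\chi\|\le1$, that $\Phi$ is 1-Lipschitz on $\mathbb R^d$, and that $\|\Phi\|\le1$ on the unit ball. The loss $\ell(\cdot,y)$ is 1-Lipschitz, with $|\ell(0,y)|\le1$.

The problem is *smooth* if, in addition, $\ell'(\cdot,y)$ is 1-Lipschitz and
$$\|\Phi(u+h)-\Phi(u)-\Phi'(u)h\|\le\|h\|^2\quad\text{for all }u,h.$$
This holds for the logistic loss $\log(1+e^{-yt})$ with the Gaussian kernel $e^{-\|\psi-\psi'\|^2/2}$.

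The risk, the training error, and the gap bounded in (1) are
$$L(f,\Psi)=\mathbb E\,\ell(f(x,\Psi_D),y),\qquad \hat L(f,\hat\psi)=\frac1M\sum_j\ell(f(x_j,\hat\psi_j),y_j),$$
$$\mathcal E(\hat\psi)=\sup_{f\in\mathcal F}|L(f,\Psi)-\hat L(f,\hat\psi)|.$$
Let $L(f,\phi)=\mathbb E\,\ell(f(x,\phi(x)),y)$. Define the *aggregation bias* and the *rounding gap* by
$$\omega=\sup_{f\in\mathcal F}|L(f,\Psi)-L(f,\phi)|,\qquad G(\hat\psi)=\sup_{f\in\mathcal F}|\hat L(f,\hat\psi)-\hat L(f,z)|.$$
The rounding gap depends only on the aggregated data. We always have $\omega\le\mathbb E\|\phi(x)-\Psi_D\|$. For the affine kernel $k_P=(1+\langle\psi,\psi'\rangle)/2$, Cauchy–Schwarz also gives $\omega\le\|\operatorname{Cov}(\phi(x)-\Psi_D)\|_{\rm op}^{1/2}$. This is $O(d^{-1/2})$ for isotropic within-domain noise, even noise of constant norm.

**Results.** We use one assumption, in two strengths.

**Assumption 1 ($d_\star$-expressivity).** *There are $a\ge1$ and $d_\star\in[1,\infty]$ such that, for every $k\ge1$, some set $S_k$ of at most $k$ points satisfies*
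$$\mathbb E\operatorname{dist}(\phi(x),S_k)\le ak^{-1/d_\star}.$$
*The assumption holds* uniformly *if $\operatorname{dist}(\phi(x),S_k)\le ak^{-1/d_\star}$ almost surely.*

The average form is the cost condition in the appendix of [1]. The uniform form, applied to $\Psi_D$, is the covering condition described in their main text. Every distribution satisfies both with $a=1$ and $d_\star=\infty$.

**Theorem 1.** *Let $K\ge2$, $n,N\ge1$ and $\delta\in(0,1)$. Consider either of the following cases.*

*(a) Assumption 1 holds. Let $C$ depend only on $a$, and set*
$$\rho_K=\frac{K^{-1/d_\star}}{\sqrt{\min(d_\star,\log K)}}.$$

*(b) The problem is smooth and Assumption 1 holds uniformly with $2<d_\star<\infty$. Let $C$ depend only on $a,d_\star$, and set*
$$\rho_K=K^{-\frac4{3d_\star-2}}(\log K)^{-\frac{d_\star-2}{3d_\star-2}}.$$

*For a suitable such $C$, the corresponding algorithm returns a $K$-assignment that satisfies, with probability at least $1-\delta$ over the sample,*
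$$\mathbb E_{\rm alg}\,\mathcal E(\hat\psi)\le\omega+C\rho_K+C\sqrt{\frac{\log(2/\delta)}N}.\tag{2}$$
*Here $\mathbb E_{\rm alg}$ averages over the algorithm's randomness.*

*Moreover, any $K$-assignment that minimizes $G$ to within $1/M$ satisfies (2) without $\mathbb E_{\rm alg}$. If Assumption 1 is imposed on $\Psi_D$ instead of $\phi(x)$, this minimizer satisfies the same bound with $2\omega$ in place of $\omega$.*

The minimizer needs no knowledge of $a$ or $d_\star$, but we do not claim that it can be computed efficiently.

For the lower bounds, let $\mathcal X$ be a Euclidean unit ball and fix
$$k_X(x,x')=\tfrac12(1+\langle x,x'\rangle),\qquad k_P(\psi,\psi')=e^{-\|\psi-\psi'\|^2/2}.\tag{3}$$
For $s\in[0,1]$, let $\mathcal P(d_\star,s)$ be the set of instances $(d,\phi,\mathfrak P)$ that satisfy Assumption 1 uniformly with $a=1$ and have $\mathbb E\|\phi(x)-\Psi_D\|\le s$. These instances have $\omega\le s$.

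**Theorem 2.** *For every $n\ge1$ and every algorithm that maps aggregated samples to $K$-assignments, some instance in $\mathcal P(d_\star,s)$ satisfies*
$$\mathbb P\left(\mathcal E(\hat\psi)\ge c\,(s+\rho_K+N^{-1/2})\right)\ge\tfrac14$$
*in each of the following cases, with $\rho_K$ as in the same case of Theorem 1.*

*(a) The loss is $|t-y|$, $K\ge2$ and $N\ge8K$. Here $c>0$ is absolute.*

*(b) The loss is logistic, $2<d_\star<\infty$, $K\ge K_0(d_\star)$ and $N\ge K^2$. Here $c>0$ depends only on $d_\star$.*

*The lower bound $c\rho_K$ holds even for algorithms that know $\mathfrak P$ and the domain labels.*

The last result describes nearest-centroid assignments.

**Proposition 1.**

*(i) Under Assumption 1, assign each point to its nearest center in a constant-factor approximation to the sample $K$-median problem, which is the objective analyzed in [1]. With probability at least $1-\delta$,*
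$$|\mathcal E(\hat\psi)-\omega|\le C\left(K^{-1/d_\star}+\sqrt{\log(2/\delta)/N}\right).$$

*(ii) For every $K\ge2$, some instance satisfies the assumptions of [1] with $d_\star=1$ and absolute constants, yet has $\omega\ge1/40$. Hence (1) does not follow from those assumptions.*

*(iii) For every $K\ge2$ and $d_\star$, some instance in $\mathcal P(d_\star,0)$ with logistic loss forces exact $K$-means to have $\mathcal E\ge cK^{-1/d_\star}$, with probability tending to one as $N\to\infty$. Here $c>0$ is absolute.*

**Remark 1 (Discussion).** By part (i), the bound (1) can hold for all $n,N$ only if $\omega=O(K^{-1/d_\star})$. So whenever (1) is valid, (2) is at least as strong, up to constants. By part (iii), the improved rates require a departure from $K$-means.

The proof of Theorem 1 also bounds $\sup_f|L(f,\phi)-\hat L(f,\hat\psi)|$ by the right side of (2) without $\omega$. This covers prediction on one test point at a time, using $x\mapsto f(x,\phi(x))$.

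All proofs are in the Appendix.

## 5. Discussion and Conclusion

The error of aggregated domain generalization has three sources: erased domain labels, a finite number of pseudo-domains, and a finite number of training domains. Theorems 1 and 2 determine the worst-case size of each at constant confidence, provided $N$ is large enough relative to $K$.

Our results are theoretical, and we have not tested the algorithms on benchmarks. As in the analysis of [1], the feature map is fixed. We have not treated features learned from the same sample, or determined the smooth rate for $d_\star\le2$.

## Appendix A. Proof of Theorem 1

Write $\zeta=\sqrt{\log(2/\delta)/N}$. The symbol $\lesssim$ hides constants with the dependence allowed in the statement being proved. We use repeatedly that, for a random vector $v$ and $\|A\|_{\rm HS}\le1$,
$$\mathbb E\|Av\|\le\big(\operatorname{tr}(A^*A\,\mathbb Ev^{\otimes2})\big)^{1/2}\le\|\mathbb Ev^{\otimes2}\|_{\rm op}^{1/2}.\tag{4}$$

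### A.1 Three lemmas

**Lemma 1.** *Partition $[M]$ into fixed blocks $b$ of mass $\nu_b=|b|/M\le\nu$. Let $(\alpha_j,\beta_j,y_j)$ be random and independent across blocks, with $\alpha_j,\beta_j$ in a separable Hilbert space and $\|\alpha_j\|\le1$. For $f$ in its unit ball, put*
$$U(f)=\frac1M\sum_j\ell(\langle f,\alpha_j\rangle,y_j),\qquad V(f)=\frac1M\sum_j\ell'(\langle f,\alpha_j\rangle,y_j)\langle f,\beta_j\rangle.$$
*Then $\mathbb E\sup_f|U-\mathbb EU|\lesssim\sqrt\nu$. For a smooth loss,*
$$\mathbb E\sup_f|V-\mathbb EV|\lesssim\Big(\frac\nu M\sum_j\mathbb E\|\beta_j\|^2\Big)^{1/2}.$$

*Proof.* Symmetrize with one random sign $\sigma_b$ per block. By Jensen's inequality, we may replace each block average by its value at a uniformly chosen index, whose triple we call $(\alpha_b,\beta_b,y_b)$. For $U$, subtract $\ell(0,y_b)$, at a cost of at most $(\sum_b\nu_b^2)^{1/2}\le\sqrt\nu$. The weighted summands $h_b(f)$ now vanish at $f=0$, so dropping the absolute value costs a factor of two.

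Suppose that $h_b(f)-h_b(f')\le\|T_b(f-f')\|$ for linear maps $T_b$ into Euclidean space. Maurer's inequality [14] gives, with independent signs $\sigma_{bi}$,
$$\mathbb E_\sigma\sup_f\sum_b\sigma_bh_b(f)\le\sqrt2\,\mathbb E_\sigma\sup_f\sum_{b,i}\sigma_{bi}(T_bf)_i\le\Big(2\sum_b\|T_b\|_{\rm HS}^2\Big)^{1/2}.$$
For $U$, take $T_bf=\nu_b\langle f,\alpha_b\rangle$. For $V$, take $T_bf=\sqrt2\,\nu_b(\langle f,\beta_b\rangle,\|\beta_b\|\langle f,\alpha_b\rangle)$, which is valid because $\ell'$ is 1-Lipschitz and bounded by one. Taking expectations and applying Jensen's inequality proves both claims. ∎

Apply Lemma 1 to the unshuffled sample, with domains as blocks, and then apply McDiarmid's inequality. Let $\hat L(f,\Psi)$ denote the training error with true embeddings. With probability at least $1-\delta/2$,
$$\sup_f|\hat L(f,z)-L(f,\phi)|+\sup_f|\hat L(f,\Psi)-L(f,\Psi)|\lesssim\zeta.\tag{5}$$
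On this event, every assignment satisfies
$$|\mathcal E(\hat\psi)-\omega|\le G(\hat\psi)+C\zeta.\tag{6}$$
It therefore suffices to bound $G$.

**Lemma 2.** *Let $v_1,\dots,v_l$ be vectors of norm at most $r$ in a Hilbert space, and let $p\ge1$ and $m\ge2$ be integers. There are an orthogonal projection $P$ of rank at most $p$ and random vectors $\hat v_1,\dots,\hat v_l$, with at most $m$ distinct values in each realization, such that*
$$\mathbb E\hat v_j=Pv_j,\qquad \operatorname{Cov}(\hat v_j)\preceq\frac{Cr^2}{\log m}P,\qquad \frac1l\sum_j(v_j-Pv_j)^{\otimes2}\preceq\frac{r^2}pI.$$

*Proof.* Assume $r>0$. Let $P$ project onto the leading $p$ eigenvectors of $l^{-1}\sum_jv_j^{\otimes2}$, or onto its range if the rank is smaller. The trace is at most $r^2$, which gives the last inequality.

Extend $Pv_j/r$ to a unit vector $u_j\in\operatorname{ran}P\oplus\mathbb R$. Draw $m$ independent standard Gaussian vectors in this space, and let $g^{(j)}$ be the one with largest inner product with $u_j$. Then $g^{(j)}=Xu_j+g^\perp$, where $X$ is the maximum of $m$ independent standard normals and $g^\perp$ is an independent standard Gaussian in $u_j^\perp$.

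We have $\mu=\mathbb EX\ge c\sqrt{\log m}$, and $\operatorname{Var}X\le1$ by the Gaussian Poincaré inequality. Thus $g^{(j)}$ has mean $\mu u_j$ and covariance at most $I$. Let $\hat v_j$ be the component of $(r/\mu)g^{(j)}$ in $\operatorname{ran}P$. ∎

The next lemma converts average distances into block radii with only a constant-factor increase in the number of blocks.

**Lemma 3.** *Let $k=2^T$, and let $Z_0,\dots,Z_T$ be nonempty subsets of the unit ball with $|Z_t|\le2^{T-t}$. Put $e_t=M^{-1}\sum_j\operatorname{dist}(z_j,Z_t)$. The sample can be partitioned into at most $9k$ blocks of mass $\nu_b\le1/k+1/M$, contained in balls of radii $R_b$, with*
$$\sum_b\nu_bR_b\lesssim k^{-2}+\sum_{t=0}^T4^{-t}e_t.$$

*Proof.* Let $h_t=\operatorname{dist}(\cdot,Z_t)$ and $h_{T+1}\equiv5$. For a sample point $z$, take the smallest $t$ with $h_{t+1}(z)>(1+2^{-t})h_t(z)$. It exists because $h_T(z)\le2$. By minimality,
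$$h_t(z)\le h_0(z)\prod_{i\ge0}(1+2^{-i})\le8h_0(z).$$
Let $c\in Z_t$ be nearest to $z$, and put $u=h_{t+1}(c)$. Since $h_{t+1}$ is 1-Lipschitz,
$$2^{-t}h_t(z)<u\le h_t(z)+h_{t+1}(z).$$
Choose the smallest integer $i\in[-2t,t]$ with $2^iu\ge h_t(z)$. Then $z$ lies in the ball about $c$ of radius
$$2^iu\le2h_t(z)+4^{-t}u\le24h_0(z)+4^{-t}h_{t+1}(z).$$
Group the points by $(t,c,i)$. There are at most $\sum_t(3t+1)2^{T-t}\le8k$ groups, and averaging the last inequality gives the bound on the radii. Cutting the groups into pieces of size at most $\lceil M/k\rceil$ adds at most $k$ blocks. ∎

### A.2 Lipschitz losses

We use a constant-factor $k$-median approximation with centers among the sample points [15]. Restricting centers to sample points costs at most a factor of two. We may take the sets $S_k$ of Assumption 1 inside the unit ball, by projection.

The sample average of $\operatorname{dist}(z_j,S_K)$ is an average of $N$ independent bounded variables. By Hoeffding's inequality, the nearest-center assignment satisfies, with probability at least $1-\delta/2$,
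$$G\le\frac1M\sum_j\|\hat\psi_j-z_j\|\lesssim K^{-1/d_\star}+\zeta.\tag{7}$$
This proves case (a) if $d_\star\le4$ or $K\le100$.

Otherwise, set $h=\min(d_\star,\log K)$ and $m=\lceil e^{h/4}\rceil$. Let $k=2^T$ be the largest power of two with $9km\le K$. Since $k\ge K/(18m)$,
$$k^{-1/d_\star}\lesssim K^{-1/d_\star},\qquad k^{-1/2}\lesssim K^{-3/8}\lesssim\rho_K.\tag{8}$$

**Blocks.** Apply Lemma 3 with $Z_t$ an approximate $2^{T-t}$-median solution. The function $\sum_t4^{-t}\operatorname{dist}(\phi(x),S_{2^{T-t}})$ is bounded by an absolute constant and has mean at most $2ak^{-1/d_\star}$. Hoeffding's inequality gives, with probability at least $1-\delta/2$,
$$\sum_b\nu_bR_b\lesssim k^{-1/d_\star}+\zeta.\tag{9}$$
From now on, condition on the sample and the blocks.

**Assignment.** Treat the blocks independently. In a block with center $c$, apply Lemma 2 to $v_j=\Phi(z_j)-\Phi(c)$, with $r=R_b$, $p=\lceil h\rceil$ and the above $m$. For each set of indices sharing a value of $\hat v_j$, choose a uniformly random member $j'$ and give the whole set the embedding $z_{j'}$. This uses at most $9km\le K$ codewords.

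**Error.** Since $\hat v_j=\hat v_{j'}$,
$$\Phi(\hat\psi_j)-\Phi(z_j)=(v_{j'}-\hat v_{j'})-(v_j-\hat v_j).$$
If $j$ is uniform in the block, the two terms on the right have the same distribution. By Lemma 2, its second-moment operator has norm $\lesssim R_b^2/h$. Hence (4) gives, for every $f\in\mathcal F$,
$$|\mathbb E_{\rm alg}\hat L(f,\hat\psi)-\hat L(f,z)|\lesssim h^{-1/2}\sum_b\nu_bR_b.$$
Lemma 1, with $\alpha_j=\chi(x_j)\otimes\Phi(\hat\psi_j)$, bounds the uniform fluctuation about this mean. Therefore
$$\mathbb E_{\rm alg}G\lesssim h^{-1/2}\sum_b\nu_bR_b+k^{-1/2}+M^{-1/2}\lesssim\rho_K+\zeta,$$
by (8) and (9). Together with (6), this proves case (a). ∎

### A.3 Smooth losses

Write $q=d_\star$ and condition on the sample. By the uniform assumption, almost surely, any set of sample features with pairwise distances greater than $u\in(0,1]$ has $\lesssim u^{-q}$ elements.

Fix a small $\varepsilon>0$. Put $\Lambda=\log(1/\varepsilon)$ and $r_t=2^{-t}\sqrt\varepsilon$. Let $T$ be the first index with $r:=r_T\le\varepsilon^{3/4}\Lambda^{1/4}$, and set
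$$K_\varepsilon=r^{2-q}/\varepsilon\asymp\varepsilon^{-q/2-(q-2)/4}\Lambda^{-(q-2)/4}.\tag{10}$$
We construct an assignment with $\lesssim K_\varepsilon$ codewords and $\mathbb E_{\rm alg}G\lesssim\varepsilon+1/M$.

**Blocks.** For $0\le t\le T$, let $Z_t$ be a maximal set of sample features with pairwise distances greater than $r_t$. Let $c_T(j)\in Z_T$ be nearest to $z_j$, and let $c_{t-1}(j)\in Z_{t-1}$ be nearest to $c_t(j)$, breaking ties by a fixed rule. Define $\Delta_t(j)=c_t(j)-c_{t-1}(j)$ and $v_j=z_j-c_T(j)$. Then
$$z_j=c_0(j)+\sum_{t=1}^T\Delta_t(j)+v_j,\qquad\|\Delta_t(j)\|\le2r_t,\qquad\|v_j\|\le r.$$
In particular, $\|z_j-c_0(j)\|\le2\sqrt\varepsilon$. The node $c_t(j)$ determines $\Delta_t(j)$.

Order the sample lexicographically by $(c_0,\dots,c_T)$. Cut each run with constant $c_0$ into as few intervals of size at most $\lceil\varepsilon M\rceil$ as possible. These intervals are the blocks. Each has mass at most $\varepsilon+1/M$, and their number is
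$$B\le|Z_0|+1/\varepsilon\lesssim\varepsilon^{-q/2}.$$
Points with a common $c_t$ also form an interval. So the number of pairs consisting of a block and a level-$t$ node occurring in it is at most $|Z_t|+B\lesssim r_t^{-q}$.

All random choices below are independent across blocks.

**Increments.** Put $\gamma=2^{-(q-2)/4}<1$ and $J_t=\lceil\varepsilon r_t^{-2}\gamma^{2(T-t)}\rceil$. In each block, divide the level-$t$ nodes into as few groups of size at most $J_t$ as possible. Give each node $c$ an independent random sign $\sigma_c$. For each group, form $g=\sum_c\sigma_c\Delta_t(c)$, where $\Delta_t(c)$ is the increment determined by $c$. For a point whose node lies in this group, set $\hat\Delta_t(j)=\sigma_{c_t(j)}g$. Then
$$\mathbb E\hat\Delta_t(j)=\Delta_t(j),\qquad\big(\mathbb E\|\hat\Delta_t(j)\|^2\big)^{1/2}\le s_t:=2r_t+2\sqrt\varepsilon\,\gamma^{T-t}.$$
Each group uses two values. The number of groups at level $t$ is
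$$\lesssim B+r_t^{-q}/J_t\le B+K_\varepsilon\gamma^{2(T-t)}.$$

**Residuals.** In each block $b$, apply Lemma 2 to the vectors $v_j$ with
$$p=\lceil\sqrt{\Lambda/\varepsilon}\,\rceil,\qquad m=\lceil\varepsilon^{-(q-2)/8}\rceil.$$
Call the projection $P_b$, and put $\hat\Delta_{T+1}(j)=\hat v_j$. Since $\log m\gtrsim\Lambda$,
$$\mathbb E\|\hat v_j\|^2\lesssim r^2(1+p/\Lambda)\lesssim\varepsilon,\qquad\frac1{|b|}\sum_{j\in b}(v_j-P_bv_j)^{\otimes2}\preceq\varepsilon^2I.\tag{11}$$
Set $s_{T+1}=C\sqrt\varepsilon$, with $C$ large enough that $\mathbb E\|\hat v_j\|^2\le s_{T+1}^2$.

**Assignment.** Let $S=\sum_{t=1}^{T+1}s_t\lesssim\sqrt\varepsilon$ and $\theta_t=s_t/S$. Each point independently chooses a level $t$ with probability $\theta_t$ and receives
$$\hat\psi_j=c_0(j)+\hat\Delta_t(j)/\theta_t.$$
The number of codewords is $\lesssim K_\varepsilon+B(T+m)$. This is $\lesssim K_\varepsilon$ by (10), because $T\lesssim\Lambda$ and $q>2$. For $j\in b$,
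$$\mathbb E\hat\psi_j-z_j=P_bv_j-v_j,\qquad\mathbb E\|\hat\psi_j-c_0(j)\|^2\le\sum_t\frac{s_t^2}{\theta_t}=S^2\lesssim\varepsilon.\tag{12}$$

**Error.** By smoothness, the first-order expansion of $\psi\mapsto\ell(f(x_j,\psi),y_j)$ at $c_0(j)$ has remainder at most $\frac32\|\psi-c_0(j)\|^2$, uniformly in $f$. Apply it at $\hat\psi_j$ and at $z_j$, and subtract. By (12),
$$\mathbb E_{\rm alg}G\le\mathbb E\sup_f|V(f)|+C\varepsilon,$$
where $V$ is as in Lemma 1 with
$$\alpha_j=\chi(x_j)\otimes\Phi(c_0(j)),\qquad\beta_j=\chi(x_j)\otimes\Phi'(c_0(j))(\hat\psi_j-z_j).$$
Within a block, the operator $A\Phi'(c_0(j))$ is constant and has Hilbert–Schmidt norm at most one. Thus (4), (11) and (12) give $|\mathbb EV(f)|\le\varepsilon$ for every $f$. Also $\mathbb E\|\beta_j\|^2\lesssim\varepsilon$, so Lemma 1 gives
$$\mathbb E\sup_f|V-\mathbb EV|\lesssim\sqrt{(\varepsilon+1/M)\varepsilon}\le\varepsilon+1/M.$$
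Hence $\mathbb E_{\rm alg}G\lesssim\varepsilon+1/M$.

Take $\varepsilon=C'\rho_K$ with $C'$ sufficiently large. For large $K$ we have $\Lambda\asymp\log K$, and (10) shows that at most $K$ codewords are used. For bounded $K$, take $\hat\psi_j=0$, which has $G\le1$. Together with (6), this proves case (b). ∎

### A.4 The minimizer of the rounding gap

Some realization of each construction has $G\le\mathbb E_{\rm alg}G$. An approximate minimizer of $G$ therefore satisfies (2) without the expectation.

Suppose instead that Assumption 1 holds for $\Psi_D$. The bounds on $G$ used only that the points being rounded lie in the unit ball, are independent across domains, and satisfy Assumption 1. Applied to the true embeddings, they show that some $K$-assignment $\psi^\circ$ satisfies
$$\sup_f|\hat L(f,\psi^\circ)-\hat L(f,\Psi)|\lesssim\rho_K+\zeta.$$
By (5), $G(\psi^\circ)\le\omega+C(\rho_K+\zeta)$. The approximate minimizer has $G\le G(\psi^\circ)+1/M$, and (6) finishes the proof. ∎

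## Appendix B. Proof of Theorem 2

It suffices to prove a lower bound for each of the three terms separately.

Put $w(\psi)=e^{-\|\psi\|^2/2}$. Expanding $k_P=w(\psi)w(\psi')e^{\langle\psi,\psi'\rangle}$ shows that $w$ and the functions $\psi^{(i)}w$ are coordinates of a feature map of $k_P$, where superscripts denote vector coordinates. The coordinates of a feature map of $k_X$ are $1/\sqrt2$ and $x^{(i)}/\sqrt2$. A linear combination of products of these functions belongs to $\mathcal F$ whenever its coefficient vector has norm at most one. All test functions below have this form.

When $y=1$, we use the identity
$$\ell(-t,1)-\ell(t,1)=\begin{cases}t&\text{for the logistic loss},\\2t&\text{for the absolute loss, }|t|\le1.\end{cases}\tag{13}$$
Since $\mathcal F=-\mathcal F$ and $|f|\le1$, a difference of $u$ in the mean of some $f$ forces a uniform difference of at least $u/2$ in risk.

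### B.1 The term $\rho_K$ for the absolute loss

Let $p=\lceil\min(d_\star,\log K)\rceil$ and $Q=2^{16}K$. An $\ell_1$ ball of radius $u$ in $\mathbb R^p$ has volume at most $(2eu/p)^p$. Comparing volumes, the cube $[-p^{-1/2},p^{-1/2}]^p$ contains $Q$ points with pairwise $\ell_1$ distances at least $\sqrt p\,Q^{-1/p}/e$.

Scale these points by $\lambda=\frac13\min(1,Q^{1/p-1/d_\star})$ and call them atoms. Since $p\ge d_\star$ or $p\ge\log K$, their $\ell_1$ separation $\tau$ satisfies $\tau\gtrsim\sqrt p\,K^{-1/d_\star}$.

Let each domain be a point mass at a uniformly random atom, with $\phi(x)=x$ and $y=0$. Then $\Psi_D=\phi(x)$. For $k<Q$, the usual covering bound for a ball gives covering radius at most $3\lambda k^{-1/p}\le k^{-1/d_\star}$. For $k\ge Q$ the radius is zero. So the instance lies in $\mathcal P(d_\star,0)$.

Since $N\ge8K$, the probability that some $K$ atoms carry at least a quarter of the sample is at most
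$$\binom QK2^N(K/Q)^{N/4}\le(2^{16}e)^K2^{-3N}\le\tfrac12.$$
Suppose this does not happen, and take any $K$-assignment. Each codeword is at $\ell_1$ distance less than $\tau/2$ from at most one atom. Hence $\|\hat\psi_j-x_j\|_1\ge\tau/2$ for at least three quarters of the sample.

If $M^{-1}\sum_jw(\hat\psi_j)<1/2$, the function $w/\sqrt2$ gives $\mathcal E\ge(e^{-1/18}-1/2)/\sqrt2>1/4$. Otherwise, use the functions $f_i=w(\psi)(\psi^{(i)}-x^{(i)})/2$, each of which has zero risk. Averaging their training errors and using $w\le1$ gives
$$\mathcal E\ge\frac1{2pM}\sum_jw(\hat\psi_j)\|\hat\psi_j-x_j\|_1\ge\frac\tau{16p}\gtrsim\rho_K.$$

### B.2 The term $\rho_K$ for the logistic loss

Write $q=d_\star$ and set
$$J=\big\lceil(K^2/\log^qK)^{1/(3q-2)}\big\rceil,\quad Q=KJ,\quad r=Q^{-1/q},\quad p=\lceil J\log(K+1)\rceil.$$
For large $K$ we have $384\le J\le2\sqrt K$, and substitution gives
$$r^2J\asymp r/\sqrt p\asymp\rho_K.\tag{14}$$

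**The instance.** We claim that there are $u_1,\dots,u_Q\in\{\pm p^{-1/2}\}^p$ such that all disjoint $I_1,\dots,I_K\subseteq[Q]$ satisfy
$$H(I):=\sum_{k:I_k\ne\emptyset}\frac{\|\sum_{i\in I_k}u_i\|^2}{|I_k|}\le6K.\tag{15}$$
Choose all signs independently. Then $pH(I)$ is a sum of at most $pK$ independent variables $X^2$, each $X$ a normalized sum of signs. Each $X$ is 1-sub-Gaussian, so $\mathbb Ee^{X^2/4}\le\sqrt2$. Consequently,
$$\mathbb E\sum_Ie^{pH(I)/4}\le(K+1)^Q2^{pK/2}.$$
Some realization therefore has $H(I)\le4Q\log(K+1)/p+2K\log2\le6K$ for every $I$, as claimed.

Let each domain be a point mass at $u_i$, with $i$ uniform in $[Q]$. Take $\phi(x)=rx$ and $y=1$. For $k<Q$, the origin covers the features at radius $r\le k^{-1/q}$. So the instance lies in $\mathcal P(q,0)$.

By Chernoff's bound, every index $i$ has sample mass at most $2/Q$, except with probability at most $Qe^{-N/(3Q)}\le1/2$. Assume that all these masses are at most $2/Q$, and take any $K$-assignment. Write $\hat{\mathbb E}$ for the sample average over $(x_j,\hat\psi_j)$.

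**Codewords correlate weakly with inputs.** Let $\pi_{ik}$ be the fraction of the sample with index $i$ and codeword $k$. The function
$$\pi\mapsto\sum_k\frac{\|\sum_i\pi_{ik}u_i\|^2}{\sum_i\pi_{ik}},\qquad 0/0:=0,$$
is convex on the polytope $\{\pi\ge0:\sum_k\pi_{ik}\le2/Q\text{ for all }i\}$. At a vertex it equals $2H(I)/Q$ for some $I$. By (15), it is at most $12/J$ everywhere on the polytope. Cauchy–Schwarz now gives
$$\hat{\mathbb E}\,w(\psi)\langle x,\psi\rangle\le\Big(\frac{12}J\,\hat{\mathbb E}\,w(\psi)^2\|\psi\|^2\Big)^{1/2}.\tag{16}$$

**Two test functions.** By (13), $|\mathbb Ef(x,\Psi_D)-\hat{\mathbb E}f|\le2\mathcal E$ for all $f\in\mathcal F$. The choice $f=w/\sqrt2$ gives $\hat{\mathbb E}(1-w)\le r^2/2+3\mathcal E$. Since $te^{-t}\le1-e^{-t}$, we have $w^2\|\psi\|^2\le2(1-w)$. Therefore
$$\hat{\mathbb E}\,w^2\|\psi\|^2\le r^2+6\mathcal E.$$
The choice $f=w(\psi)\langle x,\psi\rangle/\sqrt{2p}$ gives
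$$\hat{\mathbb E}\,w\langle x,\psi\rangle\ge r/2-3\sqrt p\,\mathcal E.$$
If $\mathcal E<r/(12\sqrt p)$, these inequalities and (16) imply $r^2J/192\le r^2+6\mathcal E$. As $J\ge384$, in all cases
$$\mathcal E\ge\min\Big\{\frac r{12\sqrt p},\frac{r^2J}{2304}\Big\}\gtrsim\rho_K,$$
by (14).

The arguments in B.1 and B.2 cover all $K$-assignments simultaneously. This proves the last sentence of the theorem.

### B.3 The term $s$

Take $x\in\{\pm1\}$, $\phi(x)=sx$ and $y=1$. Under $\mathfrak P_*$, there are two equally likely domains, with $\mathbb E_Dx=\pm1/2$. Under $\mathfrak P_\mu$, for $|\mu|\le1/2$, there is a single domain, with mean $\mu$. All these instances lie in $\mathcal P(d_\star,s)$.

The function $f=(x-\mu)\psi w(\psi)/2$ has mean zero under $\mathfrak P_\mu$, and mean $se^{-s^2/8}/8\ge s/10$ under $\mathfrak P_*$. By (13), the two risk functions are at uniform distance at least $s/20$.

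Given its number of positive inputs, the shuffled sample has the same law under all these instances. Ehm's inequality [16] states that a sum of independent Bernoulli variables with parameters $p_1,\dots,p_M$, of average $\bar p$, is within total variation distance
$$\frac{\sum_j(p_j-\bar p)^2}{(M+1)\bar p(1-\bar p)}$$
of $\operatorname{Bin}(M,\bar p)$. Condition on the domains drawn from $\mathfrak P_*$, so that $p_j\in\{1/4,3/4\}$. With $\mu=2\bar p-1$, the bound is at most $(1/4-\mu^2)/(1-\mu^2)\le1/4$. Hence the sample law under $\mathfrak P_*$ is within $1/4$ of a mixture of the sample laws under the $\mathfrak P_\mu$.

Let $W$ be the event that $\hat L(\cdot,\hat\psi)$ is at uniform distance less than $s/40$ from the risk function of $\mathfrak P_*$. Either $W$ fails with probability at least $3/8$ under $\mathfrak P_*$, or it holds with probability at least $3/8$ under some $\mathfrak P_\mu$. In either case, one of the instances has $\mathcal E\ge s/40$ with probability at least $3/8$.

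### B.4 The term $N^{-1/2}$

Take $\phi=0$ and $y=1$, and let every domain be a point mass at $x=1$ or $x=-1$. Consider the two instances with $\mathbb Ex=\pm\eta$, where $\eta=1/(4\sqrt N)$. Their sample laws have Kullback–Leibler divergence at most $3N\eta^2$, and hence total variation distance below $1/2$.

By (13) with $f=xw/\sqrt2$, their risk functions are at uniform distance at least $\eta/\sqrt2$. Under one of the two instances, therefore, $\mathcal E\ge\eta/3$ with probability at least $1/4$. ∎

## Appendix C. Proof of Proposition 1

Part (i) follows from (6) and (7). For the other parts, use the kernels (3), the logistic loss and $y=1$.

**Part (ii).** Let $t_1,\dots,t_K$ be the midpoints of $K$ equal subintervals of $[-1,1]$, and let $\phi(x)=x$. There are $K$ equally likely domains. Domain $k$ is the equal mixture of a point mass at $t_k$ and the uniform distribution on the grid, so its embedding is $t_k/2$.

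Both $\phi(x)$ and $\Psi_D$ take $K$ equally likely values. Thus both optimal clustering costs in [1] are zero, and every $\Psi_D$ is within $1/K$ of an optimal centroid. Their remaining expressivity condition concerns *bad neighbors*: pairs that share a cluster in exactly one of the two clusterings. Two independent points share a cluster with probability $1/K$ in each clustering, so they are bad neighbors with probability at most $2/K$. Since $\mathbb Ex^2\ge1/4$, expressivity holds with $d_\star=1$ and absolute constants.

The grid is an optimal codebook for the population and for every sample. So the centroid approximation assumption, with corresponding centroids matched, holds with zero error.

For $f=x\psi w(\psi)/\sqrt2$,
$$\mathbb Ef(x,\Psi_D)\le\frac{\mathbb Ex^2}{4\sqrt2},\qquad\mathbb Ef(x,\phi(x))\ge\frac{e^{-1/2}\,\mathbb Ex^2}{\sqrt2}.$$
By (13), $\omega\ge1/40$. Optimal clustering has $G=0$, so (6) gives $\mathcal E\to\omega$ in probability as $n=N\to\infty$. Along this sequence (1) becomes $O(1/K)$, a contradiction for large $K$.

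The gap in [1] is in the proof of their Lemma 2, where a centroid is written as an integral over its cell without dividing by the cell's probability.

**Part (iii).** Let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$. Each domain is a point mass at one of the $2K$ equally likely atoms $x=(e_i\pm e_0/10)/2$, $1\le i\le K$. Take $\phi(x)=rx$ with $r=(2K)^{-1/d_\star}$. This instance lies in $\mathcal P(d_\star,0)$. With probability tending to one, all atoms have sample mass in $[1/(3K),2/(3K)]$.

Measure feature lengths in units of $r/2$ and masses in units of $1/(3K)$. The balls of radius $1/2$ about $e_1,\dots,e_K$ are disjoint, and each contains one pair of atoms. Serving a pair by its own centroid costs at most $0.04$. Serving an atom by a center outside its ball costs at least $0.16$.

Compare any solution with the one that uses the $K$ pair centroids. A ball with no center loses at least $0.28$. A ball with one center gains nothing, and a ball with several centers gains at most $0.04$. There are at least as many empty balls as balls with several centers. Hence the optimum has one center in each ball, and its clusters are the pairs.

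Within each pair, the sample average of the sign $\pm$ has absolute value at most $1/3$. For $f=x^{(0)}\psi^{(0)}w(\psi)/\sqrt2$, this gives
$$\hat{\mathbb E}f\le\frac19\cdot\frac r{400\sqrt2},\qquad\mathbb Ef(x,\Psi_D)\ge e^{-1/2}\cdot\frac r{400\sqrt2}.$$
By (13), $\mathcal E\gtrsim r\ge K^{-1/d_\star}/2$. ∎
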